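# Optimal Single-Run Learning for Submodular Allocation from Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner spends $T$ pulls on $K$ arms whose returns diminish and overlap, so that pulling one arm lowers what the others can still yield. The total reward is an unknown function of the pull counts. The learner sees only noisy increments of this function and can never restart. Published guarantees for this setting either exclude overlap or settle for a constant fraction of the optimum. We show that the optimum itself can be matched. For a nonparametric class that contains probabilistic coverage, Gaussian information gain and sums of power laws, the minimax regret is $\Theta(T/\log(eT/K))$ whenever $T\ge K\ln^2(2K)$. Our algorithm, RayOpt, is greedy for the gradient at the projected final allocation. It recovers this unobserved gradient by analytic continuation from short measurement runs. If analyticity is weakened to infinite differentiability, the regret becomes linear. As an application, we remove the disjoint-support assumption from optimal discovery with probabilistic experts, for a learner that is told only whether each draw is new.

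## 1 Introduction

Many sequential decisions divide a budget among options that exhaust one another. Surveys at different sites find some of the same species, influencers reach some of the same users, and sensors report some of the same information. Often the learner sees only the gain that each action produced, and cannot tell which other actions would have produced it too.

Three difficulties meet here: (*i*) under *overlap*, the best next action depends on where the allocation will end, so the myopic choice can be wrong; (*ii*) there is a *single run*, so the learner observes gains only along the path it takes; (*iii*) there is *no parametric model* linking those gains to the value of other allocations. Without overlap, the myopic choice is optimal and regret $\tilde O(\sqrt{KT})$ is attainable [6, 23]. With overlap, known guarantees compare with the greedy solution or lose a factor $1-1/e$ [7, 12, 21, 27]. Work on discovery problems assumes disjoint supports and leaves the general case open [6, 15]. We know of no sublinear regret bound against the optimum from rewards alone, even for two overlapping arms.

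We determine the optimal rate. **First**, we give RayOpt, which has regret $O(T/\log(eT/K))$ against the best allocation. It has parallels with MacOpt of Prajapat, Turchetta, Zeilinger and Krause [21], which reduces coverage to linear per-step problems and chooses its measurements separately from its greedy decisions. **Second**, we prove a matching lower bound, and show that smoothness cannot replace our analyticity assumption. **Finally**, we apply the result to coverage, information gain and discovery with arbitrary overlapping experts.

## 2 Problem Statement

**Allocation.** There are $K\ge2$ arms and a known horizon $T\ge K$. In round $t$, the learner pulls an arm $I_t$ and observes $Y_t$. We write $m_t\in\mathbb N^K$ for the pull counts after round $t$ and $H_t=(I_s,Y_s)_{s\le t}$ for the history. Inequalities between vectors are coordinatewise, $|m|=\sum_i m_i$, and $e_i$ is the $i$th basis vector.

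**Objective.** The class $\mathcal F_K$ consists of the continuous functions $F:\mathbb R_+^K\to\mathbb R$ with $F(0)=0$ that are $C^2$ in the interior and satisfy the following for all interior points $m\le m'$.

- **(A1) Diminishing returns.** $0\le\partial_iF(m')\le\partial_iF(m)\le1$ for every $i$.
- **(A2) Concavity with diminishing curvature.** $\nabla^2F(m)\preceq\nabla^2F(m')\preceq0$.
- **(A3) Analyticity along rays.** Each map $z\mapsto\partial_iF(zm)$ extends holomorphically to $\{\operatorname{Re}z>0\}$ with modulus at most $1$.

The main example is probabilistic coverage,
$$F(m)=\sum_x w(x)\big(1-e^{-\langle p(x),m\rangle}\big),\qquad \sum_xw(x)p_i(x)\le1, \tag{1}$$
where target $x$ has weight $w(x)\ge0$ and arm $i$ detects it at rate $p_i(x)\ge0$. The number of targets is unrestricted. Section 6 gives other examples.

**Feedback.** Under *bandit feedback*, $Y_t\in[0,1]$ and
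$$\mathbb E[Y_t\mid H_{t-1},I_t]=F(m_t)-F(m_{t-1}).$$
Our upper bound needs less. For $B\ge1$ and $\xi\ge0$, we call the feedback *$(B,\xi)$-accurate* if $|Y_t|\le B$ and, once every arm has been pulled,
$$\big|\mathbb E[Y_t\mid H_{t-1},I_t]-\partial_{I_t}F(m_{t-1})\big|\le\xi+1/\min_i m_{t-1,i}. \tag{2}$$
Bandit feedback is $(1,0)$-accurate, by Lemma 1 in Appendix A.

**Regret.** The learner does not know $F$. Its regret is
$$\operatorname{Reg}(T)=\max_{n\in\mathbb N^K,\ |n|=T}F(n)-\mathbb E F(m_T).$$
Under bandit feedback, this is the loss in total reward against the best policy that knows $F$.

## 3 Background

**Conditional linearity.** In the coverage problem of [21], the gain of an agent is linear in the unknown density once the earlier agents are fixed. The regret against $1-1/e$ times the optimum therefore splits into a sum of linear regrets. Since the measured quantity is not the objective, MacOpt also has a separate measurement rule, which samples inside the region that its current decision covers.

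We take a similar per-step view, and our measurement rule resembles theirs. Our per-step problem is linear in the distribution over arms, and our measurements stay on the ray through the current allocation. One difference is the point at which we linearize. Moving it to the projected final allocation removes the factor $1-1/e$, but makes the linear problem unobservable.

**Adversarial bandits.** We use one online learning result as a black box.

**Fact 1** ([28, Theorem 1]; see also [2]). *Suppose rewards lie in an interval of length $W$, and let $\mu_t(i)$ be the mean reward of arm $i$ in round $t$ given the past. These means may depend on the past arbitrarily. Over $\ell$ rounds, Tsallis-INF satisfies, for every fixed distribution $\pi$ on the arms,*
$$\mathbb E\sum_{t\le\ell}\big(\langle\mu_t,\pi\rangle-\mu_t(I_t)\big)\le5W\sqrt{K\ell}.$$

## 4 RayOpt

**Looking ahead.** A learner that kept its current proportions would finish at $rm_t$, where $r=T/t$. We call $r$ the *look-ahead factor*. Being greedy for $\nabla F(rm_t)$ is a Frank–Wolfe method on the proportions, as in [5], and approaches the optimum by concavity. The rewards, however, reveal only $\nabla F(m_t)$.

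**Probing.** From counts $a$, the learner can move along the ray $\{za:z\ge1\}$ and measure each $\partial_iF(za)$ at nodes $z_1,\dots,z_k\in[1,1+\kappa]$. By (A3), these values determine $\partial_iF(ra)$ approximately. We combine them with the weights
$$\alpha_s(r)=\frac{4rz_s}{(r+z_s)^2}\prod_{s'\ne s}\frac{(r-z_{s'})(z_s+z_{s'})}{(r+z_{s'})(z_s-z_{s'})}. \tag{3}$$
The resulting bias is at most $e^{-k/r}$, and noise is amplified by at most $(8e/\kappa)^k$. A large look-ahead thus requires a long probe, which can be afforded only rarely.

**Correcting stale gradients.** Between two probes, the learner may saturate an arm without noticing. Assumption (A2) lets a smaller look-ahead, which is cheaper to measure, guard against this. For a scale $L$ and a *tilt* $c\in\mathbb R^K$, define
$$\Psi_{r,c}(m)=\frac{L}{r^2}F(rm)+\langle c,m\rangle .$$
If $r'\le r$, then $\Psi_{r,c}-\Psi_{r',c'}$ is convex. Choose $c'$ so that the two gradients agree at the current counts. Any increase in $\Psi_{r',c'}$ then gives at least the same increase in $\Psi_{r,c}$. We halve the look-ahead recursively until $r=1$, where the increments of $\Psi_{1,c}$ can be observed directly.

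**Parameters.** Let $L=2^J\ge4$. The algorithm discards fewer than $2^{J^2}$ final rounds, in which it pulls arm 1, so we describe it for $T$ divisible by $2^{J^2}$. Set
$$\tau=T/L,\qquad\omega=2^{-17L},\qquad q=\lceil2B^2\omega^{-2}\ln(2K)\rceil,$$
and, for each level $j\in\{1,\dots,J\}$,
$$r_j=2^{J-j},\qquad\ell_j=2^{-j(j-1)}\tau,\qquad\kappa_j=2^{-(j+1)^2},\qquad k_j=2jr_j.$$
We also put $r_{J+1}=1$. Note that $\ell_j=4^j\ell_{j+1}$.

**Algorithm 1: Probe$(j)$**, which uses $\ell_{j+1}$ pulls.

1. Let $a$ be the current counts, and let $z_s=1+(s-1)\kappa_j/k_j$.
2. For $s=1,\dots,k_j$, pull arms until the counts equal $\lceil z_sa\rceil$. Then pull each arm $i$ another $q$ times, and let $\bar Y_{i,s}$ be the average of these observations.
3. Pull arm 1 until $\ell_{j+1}$ pulls have been used.
4. Return $\hat g$, where $\hat g_i(r)$ is $\sum_s\alpha_s(r)\bar Y_{i,s}$ clipped to $[0,1]$.

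**Algorithm 2: Block$(j,r,c)$**, which uses $\ell_j$ pulls.

1. If $j=J$, run a fresh copy of Tsallis-INF for $\ell_J$ rounds on the rewards $LY_t+c_{I_t}$, and return.
2. Set $\hat g\leftarrow\text{Probe}(j)$.
3. Set $c'\leftarrow c+(L/r)\,\hat g(r)-2^{j+1}\hat g(r_{j+1})$.
4. Run Block$(j+1,r_{j+1},c')$ a total of $4^j-1$ times.

**Algorithm 3: RayOpt.**

1. Pull the arms in turn for $2\tau$ rounds.
2. For each epoch $j=1,\dots,J-1$: while the number $t$ of pulls made is below $2^{j+1}\tau$, run Block$(j,\,T/(t+\ell_j),\,0)$.

## 5 Analysis

**Upper bound.** Our main result is proved in Appendix A.

**Theorem 1.** *Let $F\in\mathcal F_K$, and let the feedback be $(B,\xi)$-accurate. Let $L\ge4$ be a power of two with*
$$\xi\le2^{-17L}\qquad\text{and}\qquad T\ge2^{53L}KB^2\ln(2K).$$
*Then RayOpt satisfies*
$$\mathbb E F(m_T)\ge\max_{n\in\mathbb R_+^K,\ |n|=T}F(n)-\frac{66\,T}{L}.$$

The proof has two parts. An induction over the levels shows that each block is almost greedy for its own function $\Psi_{r,c}$. A potential argument then converts this into regret. The average loss per round in epoch $j$ is $O(4^{-j})$, and the epoch has $2^j\tau$ rounds, so the losses sum to $O(\tau)$.

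**Lower bound.** The rate cannot be improved (proof in Appendix B).

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $T\ge K\ge2$ and every policy, some $F\in\mathcal F_K$ with Bernoulli bandit feedback gives*
$$\operatorname{Reg}(T)\ge c_0\,T/\ln(eT/K).$$
*The function $F$ can be taken to be a linear function plus a mixture of coverage terms $1-e^{-\langle\lambda,m\rangle}$.*

**Corollary 1.** *For $K\ge2$ and $T\ge K\ln^2(2K)$, the minimax regret over $\mathcal F_K$ under bandit feedback is $\Theta(T/\ln(eT/K))$, with absolute constants.*

*Proof.* Apply Theorem 1 with $B=1$, $\xi=0$ and the largest admissible $L$. Since $T/(K\ln(2K))\ge\sqrt{T/K}$, this $L$ is $\Omega(\ln(T/K))$. If no $L\ge4$ is admissible, then $T/K$ is bounded and the trivial bound $T$ suffices. Theorem 2 gives the lower bound. ∎

**The role of analyticity.** Diminishing returns, concavity and smoothness do not suffice (proof in Appendix B).

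**Proposition 1.** *For $K=2$, $T\ge10$ and every policy, there is an infinitely differentiable $F$ satisfying (A1) and (A2) for which $\operatorname{Reg}(T)\ge T/1400$ under Bernoulli bandit feedback.*

## 6 Applications

**Objectives in the class.** The following is proved in Appendix C.

**Proposition 2.** *The class $\mathcal F_K$ is convex and contains:*

*(a) every $F(m)=\langle b,m\rangle+\int(1-e^{-\langle\lambda,m\rangle})\,\nu(d\lambda)$, where $b\ge0$ and $\nu$ is a measure on $\mathbb R_+^K$ with $b_i+\int\lambda_i\,d\nu\le1$ for all $i$;*

*(b) every $F(m)=\ln\det(I+\sum_im_iA_i)$ with $A_i\succeq0$ and $\operatorname{tr}A_i\le1$, in any dimension.*

Part (a) includes (1). After normalization, it also includes positive combinations of the terms $\ln(1+\langle v,m\rangle)$ and $1-(1+\langle v,m\rangle)^{-\beta}$ with $v\ge0$ and $\beta>0$. Part (b) is twice the information gain of a Gaussian linear model with unknown sensors.

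**Discovery from novelty alone.** Let $\mathcal X$ be a countable set with weights $w\ge0$. A pull of expert $i$ draws a fresh random set $S_t\subseteq\mathcal X$ from an unknown law $P_i$, with $w(S_t)\le1$ almost surely. The reward is the newly covered weight,
$$R_t=w\Big(S_t\setminus\bigcup_{s<t}S_s\Big).$$
The supports may overlap arbitrarily, and the items within a draw may be correlated. Singleton draws with $w\in\{0,1\}$ give the model of Bubeck, Ernst and Garivier [6]. Our learner observes only $R_t$, which in their model is one bit. It therefore cannot form Good–Turing statistics.

Let $\mathrm{OPT}$ be the expected reward of a prophet that sees every expert's sequence of draws in advance and then divides the $T$ pulls optimally. This is at least the reward of any adaptive policy that knows the laws $P_i$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $T\ge K\ln^2(2K)$, a policy that observes only the rewards $R_t$ achieves*
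$$\mathbb E\sum_{t\le T}R_t\ge\mathrm{OPT}-C\,T/\ln(eT/K).$$

Here the mean reward depends on which items happen to have been found, and adaptive choices can correlate with that set. We limit this correlation by passing each reward through randomized response [25] before RayOpt sees it. The resulting feedback satisfies (2) for the function (1). The proof is in Appendix D.

## 7 Related work

**Discovery.** Bubeck et al. [6] prove regret $O(\sqrt{KT\log T})$ for Good-UCB under disjoint supports. They also show that the greedy oracle is suboptimal without that assumption. Lagrée et al. [15] treat set-valued draws, and their analysis also assumes disjoint supports. Raghunathan, Valiant and Zou [22] predict future discoveries from several overlapping populations, and use the predictions to plan a second sampling stage. All three works use the identities of the items.

**Bandits with changing rewards.** In rotting bandits, the mean of an arm decreases with its own pull count [13, 17, 23]. Our model adds dependence on the counts of all other arms. Genalti et al. [11] study a different form of interaction, given by a graph. Bandits with concave rewards [1] assume a known objective and vector feedback. Berthet and Perchet [5] optimize a function of the pull proportions, given estimates of its gradient at the current proportions. Our outer argument follows theirs, and our main task is to do without those estimates.

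**Submodular optimization.** Adaptive greedy selection gives a factor $1-1/e$ for known distributions [12]. Learning versions keep this factor or the greedy benchmark [7, 21, 27]. Online submodular maximization [19, 24] evaluates a whole solution in every round, whereas we build one solution irrevocably. Our ratio can approach one because arms are reusable and the objective is concave in the counts.

**Techniques.** Logarithmic limits on extrapolation are familiar from the unseen species problem [10, 18, 20]. Our formula (3) is classical Blaschke interpolation; see [8] for stable extrapolation of analytic functions. The comparison between look-ahead factors is an instance of relative smoothness [4], and mixing rare expensive gradients with frequent cheap ones recalls gradient sliding [16]. The lower bound uses moment matching, as in [26]. The use of randomization to control adaptivity follows [9, 14].

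## 8 Conclusion

Rewards alone suffice to match the best allocation among overlapping arms, in a single run and without a parametric model. The optimal regret over $\mathcal F_K$ is of order $T/\log(eT/K)$ for $T\ge K\ln^2(2K)$.

The result is a minimax rate. Its constants are far too large for practical horizons, and we report no experiments. RayOpt needs to know $T$, and we leave the range $T<K\ln^2(2K)$ open. Theorem 2 concerns Bernoulli bandit feedback, and we claim no lower bound for the discovery model of Theorem 3.

# Appendix

## A Proof of Theorem 1

The proof has three steps.

1. A probe estimates the look-ahead gradient (Lemmas 1–3).
2. A block is almost greedy for $\Psi_{r,c}$ (Lemma 4).
3. A potential sums these guarantees over the epochs (Section A.3).

**Conventions.** We use $L^2\le2^L$, $4L\le2^L$ and $J^2\le2L$. The discarded rounds number fewer than $2^{2L}\le T/L$. Since $0\le\nabla F\le1$, they add at most $T/L$ to the regret. It therefore suffices to prove the bound $65\tau$ when $2^{J^2}$ divides $T$ and $T\ge2^{52L}KB^2\ln(2K)$.

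After the first $2\tau$ rounds, every count is at least $\underline m:=\lfloor2\tau/K\rfloor\ge\tau/K$. Since $q+2\le4B^2\omega^{-2}\ln(2K)$, the assumptions give
$$\xi\le\omega,\qquad\frac{q+2}{\underline m}\le\omega,\qquad\ell_J\ge KB^2L^4. \tag{4}$$

Every call Block$(j,r,c)$ satisfies
$$r\in[r_{j+1},r_j],\qquad\|c\|_\infty\le2^{j+1},\qquad\text{the call starts by time }2^{j+1}\tau. \tag{5}$$
This is immediate for calls made by Algorithm 3. It passes to recursive calls because $L/r\le2^{j+1}$ and $\hat g\in[0,1]^K$ give $\|c'-c\|_\infty\le2^{j+1}$.

### A.1 Probes

**Lemma 1.** *If $m$ is interior and $m\le m'\le(1+\kappa)m$, then $0\le\partial_iF(m)-\partial_iF(m')\le\kappa$. In particular,*
$$0\le\partial_iF(m)-\big(F(m+e_i)-F(m)\big)\le1/\min_{i'}m_{i'}.$$

*Proof.* Let $f(z)=\partial_iF(zm)$. By (A3) and Cauchy's estimate, $|f'(z)|\le1/z$ for real $z>0$. By (A1),
$$f(1)\ge\partial_iF(m')\ge f(1+\kappa)\ge f(1)-\kappa.$$
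For the last claim, integrate $\partial_iF$ from $m$ to $m+e_i$. ∎

**Lemma 2.** *Let $f$ be holomorphic on $\{\operatorname{Re}z>0\}$ with $|f|\le1$. Let $\kappa\in(0,1]$, $z_s=1+(s-1)\kappa/k$ for $s\le k$, and $r\ge1$. Then*
$$\Big|f(r)-\sum_s\alpha_s(r)f(z_s)\Big|\le e^{-k/r},\qquad\sum_s|\alpha_s(r)|\le(8e/\kappa)^k.$$

*Proof.* By continuity, we may assume that $r$ is not a node. Define
$$\beta(z)=\prod_s\frac{z-z_s}{z+z_s},\qquad\varphi(z)=\frac{f(z)}{\beta(z)}\cdot\frac{2r}{(z-r)(z+r)}.$$
In the right half-plane, $\varphi$ has residue $f(r)/\beta(r)$ at $r$ and residue $-\alpha_s(r)f(z_s)/\beta(r)$ at $z_s$. It is $O(|z|^{-2})$ at infinity, and $|\beta|=1$ on the imaginary axis. Integrate along $\operatorname{Re}z=\epsilon$ and let $\epsilon\downarrow0$. The sum of the residues then has modulus at most
$$\frac1{2\pi}\int_{-\infty}^{\infty}\frac{2r}{y^2+r^2}\,dy=1.$$
So the interpolation error is at most $|\beta(r)|$. A factor of $\beta(r)$ has modulus at most $1-1/r$ if $r\ge z_s$, and at most $1/3$ otherwise. Both bounds are at most $e^{-1/r}$.

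For the weights, let $h=\kappa/k$. Since $z_s+z_{s'}\le4$,
$$|\alpha_s(r)|\le\frac{(4/h)^{k-1}}{(s-1)!\,(k-s)!}.$$
Summing over $s$ gives $(8/h)^{k-1}/(k-1)!=(8/\kappa)^{k-1}k^k/k!\le(8e/\kappa)^k$. ∎

**Lemma 3.** *Consider a call Probe$(j)$, $j<J$, made by RayOpt at counts $a$. Its step 2 is feasible and uses at most $\ell_{j+1}$ pulls. For any $r\in[1,r_j]$ fixed before the call, conditionally on the past,*
$$\mathbb E\|\hat g(r)-\nabla F(ra)\|_\infty\le2\cdot4^{-j}.$$

*Proof.* Since $k_j\le L$, the node spacing is $h=\kappa_j/k_j\ge2^{-J^2}/L\ge\omega$. By (4), $ha_i\ge q+2$, so
$$\lceil z_sa_i\rceil+q\le(z_s+h)a_i.$$
Each target count is thus reachable from the previous one. By (5), step 2 uses at most $\kappa_j|a|\le\kappa_j2^{j+1}\tau=\ell_{j+1}$ pulls.

During the measurements at node $s$, the counts lie between $z_sa$ and $(1+(q+1)/\underline m)z_sa$. By Lemma 1, (2) and (4), the conditional mean of each observation of arm $i$ is within $2\omega$ of $\partial_iF(z_sa)$. By the Azuma–Hoeffding lemma, the averaged martingale noise in $\bar Y_{i,s}$ is sub-Gaussian with variance proxy $B^2/q$. Hence
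$$\mathbb E\max_i|\bar Y_{i,s}-\partial_iF(z_sa)|\le2\omega+B\sqrt{2\ln(2K)/q}\le3\omega.$$

For every integer $j\ge1$, we have $2j(5+(j+1)^2)\le16\cdot2^j$. Therefore $(8e/\kappa_j)^{k_j}\le2^{16L}$. Clipping cannot increase the error, so Lemma 2 bounds it by
$$e^{-k_j/r}+3\omega\,2^{16L}\le e^{-2j}+3/L^2\le2\cdot4^{-j}.$$
The last step uses $j\le J-1$. ∎

### A.2 Blocks

Let $n^\star$ maximize $F$ over $\{n\ge0:|n|=T\}$, and put $\pi=n^\star/T$. Define
$$u_j(m)=\langle\nabla F(r_jm),\pi\rangle.$$
By (A1), $u_j$ takes values in $[0,1]$ and never increases along the run.

**Lemma 4.** *Suppose a call Block$(j,r,c)$ starts at counts $a$ and ends at counts $b$. Conditionally on the past,*
$$\mathbb E[\Psi_{r,c}(b)-\Psi_{r,c}(a)]\ge\ell_j\Big(\langle\nabla\Psi_{r,c}(a),\pi\rangle-2^{j+1}\,\mathbb E[u_{j+1}(a)-u_{j+1}(b)]-60\cdot2^{-j}\Big).$$

*Proof.* We use downward induction on $j$.

**Level $J$.** Here $r=1$ and $u_{J+1}=u_J$. The rewards given to Tsallis-INF lie in $[-3LB,3LB]$. By (2) and (4), their conditional means $\mu_t(i)$ are within $2L\omega$ of $L\partial_iF(m_{t-1})+c_i$.

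By Lemma 1, the increment of $\Psi_{1,c}$ in round $t$ is at least $\mu_t(I_t)-3L\omega$. By (A1),
$$\langle\mu_t,\pi\rangle\ge\langle c,\pi\rangle+Lu_J(b)-2L\omega.$$
Fact 1 now gives
$$\mathbb E[\Psi_{1,c}(b)-\Psi_{1,c}(a)]\ge\ell_J\Big(\langle c,\pi\rangle+L\,\mathbb Eu_J(b)-5L\omega-30LB\sqrt{K/\ell_J}\Big).$$
By (4), the last two terms total at most $35/L$. Since $\langle\nabla\Psi_{1,c}(a),\pi\rangle=\langle c,\pi\rangle+Lu_J(a)$, the claim follows.

**Level $j<J$.** Write $\Psi=\Psi_{r,c}$, $r'=r_{j+1}$ and $\Psi'=\Psi_{r',c'}$. The exact version of the tilt $c'$ is
$$c^\circ=c+(L/r)\nabla F(ra)-2^{j+1}\nabla F(r'a).$$
Let $\eta=\|c'-c^\circ\|_\infty$. Lemma 3 gives $\mathbb E\eta\le8\cdot2^{-j}$.

The function $\Psi-\Psi_{r',c^\circ}$ has Hessian $L(\nabla^2F(rm)-\nabla^2F(r'm))$, which is positive semidefinite by (A2). Its gradient vanishes at $a$, so $a$ minimizes it. As $|b-a|=\ell_j$,
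$$\Psi(b)-\Psi(a)\ge\Psi'(b)-\Psi'(a)-\eta\ell_j. \tag{6}$$

Let $a_1$ be the counts after the probe. Since $F$ is nondecreasing and $\|c'\|_\infty\le2^{j+2}$,
$$\Psi'(a_1)-\Psi'(a)\ge-4\cdot2^j\ell_{j+1}. \tag{7}$$

Next, apply the induction hypothesis to the $4^j-1$ recursive calls. At the start of each, $\langle\nabla\Psi',\pi\rangle$ is at least
$$X:=\langle c',\pi\rangle+2^{j+1}u_{j+1}(b),$$
and $X\le6\cdot2^j$. The calls are consecutive, so their differences of $u_{j+2}$ telescope to at most $1$. Therefore
$$\begin{aligned}\mathbb E[\Psi'(b)-\Psi'(a_1)]&\ge\ell_{j+1}\big((4^j-1)\,\mathbb EX-4\cdot2^j\big)-30\cdot2^{-j}\ell_j\\&\ge\ell_j\big(\mathbb EX-40\cdot2^{-j}\big).\end{aligned} \tag{8}$$

Finally, $\nabla\Psi(a)=c^\circ+2^{j+1}\nabla F(r'a)$, so
$$X\ge\langle\nabla\Psi(a),\pi\rangle-2^{j+1}\big(u_{j+1}(a)-u_{j+1}(b)\big)-\eta. \tag{9}$$

Combine (6)–(9). The errors per round add up to $(8+4+40+8)2^{-j}=60\cdot2^{-j}$. ∎

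### A.3 From blocks to regret

Define the potential
$$U(t,m)=\frac tT\,F\Big(\frac{Tm}t\Big).$$
Consider a call made by Algorithm 3 in epoch $j$. It runs from time $t$ and counts $a$ to time $t'=t+\ell_j$ and counts $b$. Put $r=T/t'$ and $y=ra$. Then $U(t',\cdot)=(r/L)\Psi_{r,0}$ and $r/L\le2^{-j}$. Conditionally on the past, Lemma 4 gives
$$\mathbb E[U(t',b)-U(t',a)]\ge\frac{\ell_j}T\langle\nabla F(y),n^\star\rangle-2\ell_j\,\mathbb E[u_{j+1}(a)-u_{j+1}(b)]-60\cdot4^{-j}\ell_j.$$

The map $t\mapsto U(t,a)$ is concave, being a perspective of $F$. Its derivative at $t'$ therefore gives
$$U(t',a)-U(t,a)\ge\frac{\ell_j}T\big(F(y)-\langle\nabla F(y),y\rangle\big).$$
Concavity also gives $F(y)+\langle\nabla F(y),n^\star-y\rangle\ge F(n^\star)$. Adding the two displays,
$$\mathbb E[U(t',b)-U(t,a)]\ge\frac{\ell_j}TF(n^\star)-2\ell_j\,\mathbb E[u_{j+1}(a)-u_{j+1}(b)]-60\cdot4^{-j}\ell_j.$$

Epoch $j$ has $2^j\tau$ rounds, and the differences of $u_{j+1}$ telescope within it. Its error terms thus total at most $2\ell_j+60\cdot2^{-j}\tau$. We have $\sum_j2\ell_j\le3\tau$, $U\ge0$, $U(T,\cdot)=F$ and $F(n^\star)\le T$. Hence
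$$\mathbb EF(m_T)\ge\Big(1-\frac{2\tau}T\Big)F(n^\star)-63\tau\ge F(n^\star)-65\tau.\qquad∎$$

## B Proofs of Theorem 2 and Proposition 1

We group the arms into pairs. The two arms of a pair draw on the same two resources, in opposite proportions. One resource is rich and the other is poor, but they look alike for a long initial period.

**Lemma 5.** *For every integer $D\ge1$, there are probability measures $\nu_+,\nu_-$ on $[1,1+160D^2]$ with the same first $D$ moments, such that $\nu_+(\{1\})\ge0.95$ and $\nu_-(\{9\})\ge0.95$.*

*Proof.* Let $Q$ be a polynomial of degree at most $D$, and let $\|Q\|$ be its supremum norm on the interval. Markov's inequality for polynomials gives $\|Q'\|\le\|Q\|/80$. Hence $|Q(1)-Q(9)|\le\|Q\|/10$.

By the Hahn–Banach and Riesz theorems, some signed measure $\rho$ of total variation at most $1/10$ satisfies $\int Q\,d\rho=Q(1)-Q(9)$ for all such $Q$. Taking $Q=1$ shows that its positive and negative parts have the same mass $\zeta\le1/20$. Set
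$$\nu_+=\frac{\delta_1+\rho^-}{1+\zeta},\qquad\nu_-=\frac{\delta_9+\rho^+}{1+\zeta}.\qquad∎$$

**Proof of Theorem 2.** Linear functions belong to $\mathcal F_K$, so the bound $\Omega(\sqrt{KT})$ for Bernoulli arms [3, proof of Theorem 5.1] applies. It proves the theorem whenever $T/K$ is below any fixed constant. We may therefore assume that $T/K$ is large.

**The instances.** Let $P=\lfloor K/2\rfloor$, $N=\lfloor T/P\rfloor$ and $D=\lceil\ln N\rceil$. Define
$$f_\pm(y)=\int e^{-yu}\,\nu_\pm(du),\qquad g_\pm(y)=\int_0^yf_\pm,$$
$$\Gamma(x,v)=Ng_+\Big(\frac{2x+v}{3N}\Big)+Ng_-\Big(\frac{x+2v}{3N}\Big).$$
Form $P$ pairs of arms. In each pair, independently and uniformly, call one arm *right* and the other *wrong*. If $x_p$ and $v_p$ are their counts in pair $p$, set
$$F(m)=\frac{|m|}4+\frac12\sum_{p\le P}\Gamma(x_p,v_p). \tag{10}$$
This function has the form in Proposition 2(a), and its increments lie in $[1/4,3/4]$. Rewards are Bernoulli with these means.

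**The cost of mistakes.** We have $f_+(2/3)\ge0.95e^{-2/3}$ and $f_-(1/3)\le e^{-3}+0.05$. Their difference exceeds $3/8$. So if $\theta=\partial_x\Gamma(N,0)\in[0,1]$, then $\partial_v\Gamma(N,0)\le\theta-1/8$.

Moreover, $-g_+''\ge0.48$ on $[0,2/3]$. If $x+v\le N/2$, the argument of $g_+$ is at most $1/3$. The tangent bound at $(N,0)$ then has slack at least $0.24N/9\ge N/40$. Thus
$$\Gamma(x,v)\le\Gamma(N,0)+\theta(x+v-N)-\frac v8-\frac N{40}\mathbf 1\{x+v\le N/2\}.$$
Compare with an allocation that pulls every right arm at least $N$ times. Since $T-PN<P$,
$$\operatorname{Reg}(T)\ge\frac12\sum_p\mathbb E\Lambda_p-\frac P2,\qquad\Lambda_p=\frac{v_p}8+\frac N{40}\mathbf 1\{x_p+v_p\le N/2\}, \tag{11}$$
where the counts are taken at time $T$.

**Indistinguishability.** Let $N_0=\lfloor N/(1200D)\rfloor$. For $y\le N_0/N$ and $u\le161D^2$, we have $yu\le D/e^2$. Taylor's theorem and the matched moments give
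$$|f_+(y)-f_-(y)|\le\frac{2(D/e^2)^{D+1}}{(D+1)!}\le2e^{-D-1}\le\frac2N.$$

Fix a pair $p$ and the labels of all other pairs. Stop the history at the $N_0$th pull of pair $p$, or at time $T$ if that comes first. Swapping the labels of this pair changes the mean of each of its rewards by at most $1/N$. It changes no other mean. By the chain rule, the KL divergence between the two stopped histories is at most $(16/3)N_0/N^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $E$ be the event that pair $p$ is pulled at least $N_0$ times, and that its first arm receives at least half of the first $N_0$ pulls. If the first arm is wrong, $E$ implies $\Lambda_p\ge N_0/16$. If it is right, the complement of $E$ implies $\Lambda_p\ge\min(N_0/16,N/40)=N_0/16$. The probabilities of these two errors sum to at least $1/2$.

Averaging over the labels gives $\mathbb E\Lambda_p\ge N_0/64$. By (11), some labeling has regret at least $PN_0/128-P/2$. For large $T/K$, this is $\Omega(T/\ln(T/K))$. ∎

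**Proof of Proposition 1.** Use (10) with $P=1$ and $N=T$, but with different functions $f_\pm$. Let $f_-(y)=e^{-3y}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,0.1]$ and to $0$ on $[0.2,\infty)$. Define $f_+$ by $f_+(0)=1$ and $f_+'=\chi f_-'$.

Both functions are nonincreasing and convex, with values in $[0,1]$. So (A1) and (A2) hold. Also $f_+\ge e^{-0.6}$, which gives
$$\partial_x\Gamma(T,0)-\partial_v\Gamma(T,0)\ge\frac{e^{-0.6}-e^{-1}}3\ge0.06.$$
By concavity, the regret is at least $0.03$ times the expected number of wrong pulls.

Since $f_+=f_-$ on $[0,0.1]$, the first $\lfloor T/10\rfloor$ rounds have the same law under both labelings. Under one of them, the expected number of wrong pulls is therefore at least $\lfloor T/10\rfloor/2\ge T/40$. ∎

## C Proof of Proposition 2

All three assumptions are preserved by convex combinations.

For (a), differentiation in the interior gives
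$$\partial_iF(m)=b_i+\int\lambda_ie^{-\langle\lambda,m\rangle}d\nu,\qquad\nabla^2F(m)=-\int\lambda\lambda^\top e^{-\langle\lambda,m\rangle}d\nu.$$
These formulas give (A1) and (A2). For (A3), note that $|e^{-z\langle\lambda,m\rangle}|\le1$ when $\operatorname{Re}z>0$.

For (b), let $A=\sum_im_iA_i$, $R=(I+A)^{-1}$ and $V=\sum_iv_iA_i$. Then
$$\partial_iF(m)=\operatorname{tr}(A_iR),\qquad v^\top\nabla^2F(m)v=-\operatorname{tr}(RVRV).$$
If $m'\ge m$, the corresponding matrix $R'$ satisfies $0\preceq R'\preceq R\preceq I$. This gives (A1). It also gives (A2), since
$$0\le\operatorname{tr}(R'VR'V)\le\operatorname{tr}(RVR'V)\le\operatorname{tr}(RVRV).$$
Finally, $(I+zA)^{-1}$ is holomorphic with operator norm at most $1$ for $\operatorname{Re}z>0$, which gives (A3). ∎

## D Proof of Theorem 3

We first compare the prophet with the function (1). We then show that randomized rewards are accurate feedback for that function, and apply Theorem 1.

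Let $p_i(x)=P_i(x\in S)$. Then $\sum_xw(x)p_i(x)\le1$, so the function $F$ in (1) belongs to $\mathcal F_K$. For integer counts $m$, write
$$a_x(m)=\langle p(x),m\rangle,\qquad Q_x(m)=\prod_i(1-p_i(x))^{m_i}.$$
The inequalities $1-p^2\le(1-p)e^p\le1$ on $[0,1]$ give
$$0\le e^{-a_x(m)}-Q_x(m)\le e^{-a_x(m)}\sum_im_ip_i(x)^2. \tag{12}$$

**Lemma 6.** $\mathrm{OPT}\le\max_{|n|=T}F(n)+K+\sqrt{KT\ln(2eT/K)/2}$.

*Proof.* For an integer allocation $n$, let $W(n)$ be the weight covered by the first $n_i$ draws of each expert $i$. By (12),
$$\mathbb EW(n)-F(n)\le\sum_i\sum_xw(x)p_i(x)\cdot n_ip_i(x)e^{-n_ip_i(x)}\le K.$$
Changing one draw changes $W(n)$ by at most $1$. By McDiarmid's inequality, $W(n)$ is sub-Gaussian with variance proxy $T/4$. There are at most $(2eT/K)^K$ allocations. The claim follows from the bound on the expected maximum of sub-Gaussian variables. ∎

**The policy.** Fix $\gamma\in(0,1/20]$. After observing $R_t$, draw $Z_t\in\{-1,1\}$ with
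$$\mathbb P(Z_t=1\mid R_t)=(1+\gamma R_t)/2,$$
using fresh randomness. Give $Y_t=Z_t/\gamma$ to RayOpt. The history $H_t$ contains only the pulls and these randomized observations.

**Lemma 7.** *This feedback is $(1/\gamma,\,8\gamma)$-accurate for $F$.*

*Proof.* RayOpt depends on the draws only through $H_t$. Conditionally on $H_t$, the law of $(S_1,\dots,S_t)$ is therefore $\bigotimes_sP_{I_s}$, reweighted in proportion to
$$\prod_{s\le t}(1+\gamma Z_sR_s).$$
Replacing $S_s$ by the empty set lowers $R_s$ by at most $1$, and raises the later rewards by at most $1$ in total. Replacing $S_s$ by any other possible draw thus changes $(R_1,\dots,R_t)$ by at most $4$ in $\ell_1$ norm. The logarithm of the weight changes by at most $4\gamma/(1-\gamma)\le\epsilon:=8\gamma$.

Fix an item $x$. Put $p=p_{I_s}(x)$ and $\eta=e^\epsilon-1\le1/2$. Given $H_t$ and all draws other than $S_s$, the odds that $x\in S_s$ are within a factor $e^{\pm\epsilon}$ of $p/(1-p)$. The conditional probability that $x\notin S_s$ therefore lies in
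$$\Big[\frac{1-p}{1+\eta p},\ \frac{1-p}{1-p+pe^{-\epsilon}}\Big]\subseteq\big[(1-p)e^{-\eta p},\ (1-p)e^{\eta p}\big].$$
For the upper endpoint, we used convexity in $p$ to get $(1-p+pe^{-\epsilon})^{-1}\le1+\eta p$.

Write $a=a_x(m_t)$. By the chain rule, $\mathbb P(x\text{ unseen}\mid H_t)$ is within a factor $e^{\pm\eta a}$ of $Q_x(m_t)\le e^{-a}$. Hence
$$\big|\mathbb P(x\text{ unseen}\mid H_t)-Q_x(m_t)\big|\le\eta a\,e^{-(1-\eta)a}\le\frac{2\eta}e\le\epsilon.$$
By (12), we also have
$$|Q_x(m_t)-e^{-a}|\le\frac{a^2e^{-a}}{\min_im_{t,i}}\le\frac1{\min_im_{t,i}}.$$

Finally,
$$\mathbb E[Y_{t+1}\mid H_t,I_{t+1}=i]=\sum_xw(x)p_i(x)\,\mathbb P(x\text{ unseen}\mid H_t),$$
while $\partial_iF(m_t)=\sum_xw(x)p_i(x)e^{-a_x(m_t)}$. Since $\sum_xw(x)p_i(x)\le1$, this proves (2). ∎

**Completing the proof.** Let $L\ge4$ be the largest power of two with $T\ge2^{89L}K\ln(2K)$. If there is none, $T/K$ is bounded and the theorem is trivial. Otherwise $L=\Omega(\ln(eT/K))$, as in Corollary 1.

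Take $\gamma=\omega/8$. By Lemma 7, the hypotheses of Theorem 1 hold with $\xi=\omega$ and $B=8/\omega$.

We have $\mathbb ER_t=\mathbb EY_t$. After the first $2\tau$ rounds, (2), (4) and concavity give
$$\mathbb ER_t\ge\mathbb E[F(m_t)-F(m_{t-1})]-2\omega.$$
Summing over $t$ and applying Theorem 1,
$$\mathbb E\sum_{t\le T}R_t\ge\mathbb EF(m_T)-2\tau-2\omega T\ge\max_{|n|=T}F(n)-\frac{69\,T}L.$$
The two error terms in Lemma 6 are also $O(T/\ln(eT/K))$, which proves the theorem. ∎
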